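# Experimenting with Hidden Preferences: Near-Minimax Regret for Every Low-Rank Reward Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner recommends one of $K$ actions to each of $H$ users in each of $L$ episodes. The mean reward is the inner product of a user's preference vector and an action's outcome vector. Both lie in $\mathbb R^M$ and both are unknown. We give an algorithm, Pref-Sieve, with regret $\tilde O(\sqrt{M^3(H+K)T})$, where $T=HL$. This is minimax optimal up to a factor $M$ and logarithms. It requires no incoherence, conditioning or cluster structure, and it tolerates drifting noise and drifting site effects. To our knowledge, the rate $\sqrt{(H+K)T}$ was known only in special cases, such as rank one or clustered users. The main step is an entrywise matrix completion theorem in which sampling is confined to an arbitrary set of entries. We also bound the number of violations of a baseline constraint from above and below. The result is statistical: Pref-Sieve does not run in polynomial time.

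## 1 Introduction

Consider a trial of many crop treatments on many farms over a few seasons. A treatment has a handful of consequences, such as yield, water use and labour, and each farmer weighs them differently. Das, Radji, Basu and Maillard (2026) model this as a bandit problem with preferences, context drift and a control policy. Their learner is told each farmer's weights and each treatment's features, so the problem becomes a linear bandit.

Often neither is available, and a farmer reports only an overall score. The table of mean scores still has low rank, but both of its factors are hidden. We ask what becomes of two goals of such a trial.

*Efficiency.* Treating each farm separately costs regret $\sqrt{HKT}$. A rank-$M$ table has only about $M(H+K)$ parameters, which suggests $\sqrt{\mathrm{poly}(M)(H+K)T}$. Jain and Pal (2023) reach such a rate for rank one, and Lee et al. (2023) reach it when the users fall into $M$ groups with identical rows. Both leave general rank open. We prove that the rate holds for every low-rank matrix.

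*Reliability.* Few farmers should receive a treatment that is clearly worse than the control. We show that hidden preferences create a trade-off between this goal and low regret.

### 1.1 Problem Setting

In each episode $\ell\in[L]$, every user $h\in[H]$ is served once, in any order. The learner chooses $A_{h,\ell}\in[K]$ and observes only
$$r_{h,\ell}=R(h,A_{h,\ell})+\nu_{h,\ell}+\eta_{h,\ell}.$$

**Preferences.** User $h$ has a preference vector $\mathbf p_h$, and action $a$ has a mean outcome vector $\mathbf m_a$. The learner knows only their dimension $M$.

**Contexts.** The context determines the site effect $\nu_{h,\ell}$ and the law of the noise $\eta_{h,\ell}$. Both may change with the user, the episode and the past.

**Regret.** We set
$$\mathrm{Reg}=\sum_{\ell,h}\Big(\max_aR(h,a)-R(h,A_{h,\ell})\Big).$$

**Constraint violation.** For a baseline policy $\pi_0$ and a margin $\gamma>0$, we set
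$$\mathrm{Viol}_\gamma=\sum_{\ell,h}\mathbf 1\big\{R(h,A_{h,\ell})\le\mathbb E_{a\sim\pi_0}R(h,a)-\gamma\big\}.$$

**Assumption 1 (Low rank).** $R(h,a)=\langle\mathbf p_h,\mathbf m_a\rangle\in[0,1]$, with $\mathbf p_h,\mathbf m_a\in\mathbb R^M$.

**Assumption 2 (Drift and noise).** The effect $\nu_{h,\ell}\in[-1,1]$ is fixed before $A_{h,\ell}$ is drawn. Given the whole past, including the learner's randomness, $\nu_{h,\ell}$ and $A_{h,\ell}$, the noise $\eta_{h,\ell}$ is centred and 1-sub-Gaussian.

**Discussion.** After scaling, the Gaussian rewards of Das et al. satisfy these assumptions with $\nu\equiv0$. We assume nothing about singular values or singular vectors. For example, a single user may have a taste that nobody else shares.

### 1.2 Outline and Contributions

> 1. Is regret $\sqrt{\mathrm{poly}(M)(H+K)T}$ attainable for every matrix of rank $M$?
> 2. Can a low-rank matrix be estimated entrywise when only prescribed entries may be sampled?
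> 3. How often must a low-regret learner fall below the baseline?

**1. Near-minimax regret.** Pref-Sieve has regret $\tilde O(\sqrt{M^3(H+K)T})$ (Theorem 2), against a lower bound of order $\sqrt{M(H+K)T}$ (Theorem 3). The upper bound also holds when users arrive from an unknown distribution (Corollary 1).

**2. Completion on any pattern.** Fix any set of allowed entries. Then $\tilde O\big(M^3(1+\frac K{\alpha H})/\varepsilon^2\big)$ samples per user suffice to estimate all allowed entries of all but $\alpha H$ users to accuracy $\varepsilon$ (Theorem 1).

**3. Violations.** Pref-Sieve makes $\tilde O(\sqrt{M^3(H+K)T}/\gamma)$ violations. Suppose that $M\ge2$ is fixed, $K\ge H$, and $L$ is at most $HK/\gamma^2$ but large enough for this bound to be nontrivial. Then no learner with near-minimax regret improves on it by more than logarithms (Theorem 4).

| Method | Structure | Regret | Spectral conditions | Polynomial time |
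|---|---|---|---|---|
| Separate bandits | any | $K\sqrt T$ | no | yes |
| Jain and Pal (2023) | rank $M$ | $K^{1/3}T^{2/3}$ | yes | yes |
| Jain and Pal (2023) | rank 1 | $\sqrt{KT}$ | yes | yes |
| Lee et al. (2023) | $M$ distinct rows | $\sqrt{KT}$ | no | yes |
| Jedra et al. (2024) | rank $M$ | $K^{3/4}\sqrt T$ | yes | yes |
| **Pref-Sieve** | **rank $M$** | $\sqrt{KT}$ | **no** | no |

*Table 1. Rates for $H\asymp K$, omitting logarithms and powers of $M$.*

## 2 Related Work

Bandits with latent user types go back at least to Maillard and Mannor (2014) and Gopalan, Maillard and Zaki (2016). Our protocol is the online matrix completion problem of Jain and Pal (2023). Later work obtains fast rates from additional structure, such as clusters (Pal et al., 2023) or a few extreme items (Baby and Pal, 2024).

Two papers are closest to ours, and both use random arrivals. Lee et al. (2023) prove regret $\tilde O(\sqrt{M^3(H+K)T})$ when $R$ has at most $M$ distinct rows. Their extension to rank $M$ has an exponent of $T$ that tends to one as $M$ grows. Corollary 1 gives their bound for clustered users on the whole low-rank class. Jedra et al. (2024) obtain $\mathrm{poly}(M)(H+K)^{3/4}\sqrt T$ for incoherent, well-conditioned matrices by first estimating the singular subspaces.

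General bounds for bilinear bandits (Jun et al., 2019) and multi-task linear bandits (J. Hu et al., 2021) do not improve on $\sqrt{HKT}$ here. Recent work on drifting means (Z. Hu et al., 2026) and heteroskedastic noise (Zhao et al., 2026) assumes known features. Adaptive matrix completion (Krishnamurthy and Singh, 2013) may inspect entire columns, whereas we may inspect only allowed entries.

**A primer on containers.** The container method (Kleitman and Winston, 1982; Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015) covers a huge family of sparse sets by a short list of moderately small sets. Each container is determined by a small fingerprint. We apply this idea to the large entries of a low-rank error matrix.

We also borrow phased elimination (Even-Dar et al., 2006), action centring (Greenewald et al., 2017), barycentric spanners (Awerbuch and Kleinberg, 2008), leave-one-out leverage bounds (Cohen et al., 2015), and the bucket argument of Russo and Van Roy (2013).

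## 3 Pref-Sieve: Elimination by Entrywise Completion

A $\sqrt T$ rate requires that we stop sampling actions known to be poor. The surviving entries can then form a very irregular pattern. Least squares controls only the average error on this pattern, while one wrong entry per user can hide every user's best action. Pref-Sieve therefore searches for the places where the fit is wrong.

For a set $S$ of entries, write $S_h=\{a:(h,a)\in S\}$. A *pull* of $(h,a)$ uses one episode of user $h$. The subroutines assume that it returns $X(h,a)$ plus conditionally 1-sub-Gaussian noise, where $X$ has entries in $[0,1]$ and rank at most $M$.

Users work in parallel, so a batch of pulls lasts as long as the largest load on one user. Idle users play any surviving action. Below, $C,C_0,C_1$ are sufficiently large absolute constants.

**Algorithm 1: Pref-Sieve.** Set
$$Q=C_1M^3\log^{11}(2KT/\delta),\qquad \zeta=\sqrt{Q(H+K)/T},\qquad \varepsilon_i=2^{-i},\qquad S^1=[H]\times[K].$$
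For each stage $i=1,2,\dots$ with $\varepsilon_i\ge\zeta$:

1. Choose a reference action $a_h^0\in S_h^i$ for each user. To pull $(h,a)$, draw a fresh fair sign $s$. Play $a$ if $s=1$ and $a_h^0$ otherwise, and return $\frac12+\frac25s\,r_{h,\ell}$.
2. Compute $\hat X=\mathrm{Complete}(S^i,\,M+1,\,\varepsilon_i/5,\,\zeta/\varepsilon_i,\,\delta/T)$.
3. Let $S_h^{i+1}$ contain the actions of $S_h^i$ whose estimate is within $2\varepsilon_i/5$ of the largest estimate in $S_h^i$.

After the last stage, play any surviving action.

**Algorithm 2: Complete$(S,M,\varepsilon,\alpha,\delta)$.** Set
$$\iota=\Big\lceil C_0\log\frac{2HK}{\alpha\varepsilon\delta}\Big\rceil,\qquad\omega=\alpha H/\iota^2.$$
Initially all entries of $S$ are *open*. For each $k=K,K/2,K/4,\dots$ with $k>32\iota$, repeat the following $\iota$ times:

1. Let $\mathcal U$ be the set of users with more than $k/2$ open entries.
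2. If $|\mathcal U|<\omega$, close their open entries with estimate $0$.
3. Otherwise run Sieve on their open entries. It returns a matrix $F$ and a set $W$. Close the entries of $W$ with the estimates given by $F$.

Finally, estimate each open entry by averaging $\lceil2\iota/\varepsilon^2\rceil$ pulls.

**Algorithm 3: Sieve.** The input is a set $S$ of entries belonging to $u\ge\omega$ users, with $16\iota<k/2<|S_h|\le k$ for each of them. The parameters are
$$\rho=2M,\quad J=48\iota,\quad b=2^{12}\rho^2\iota J,\quad B=2^{15}\iota Jb,\quad g=\lceil|S|/K\rceil,\quad n=\lceil bu/g\rceil,$$
$$\beta=\frac{32\rho g}b,\quad\lambda=\frac{\varepsilon^2}{64\rho},\quad N_0=\Big\lceil\frac{2^{12}M(u+K)B}{\varepsilon^2}\Big\rceil,\quad N=\Big\lceil\frac{24n\rho\iota|S|}\omega\Big\rceil,\quad\theta_j=\frac\varepsilon2\Big(1+\frac{j-1}J\Big).$$
Let $\Gamma$ be the set of points of $[-1,1]^\rho$ whose coordinates are multiples of $\varepsilon/(16\rho\sqrt n)$.

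Split each column of $S$ into as few *cells* of size at most $g$ as possible. We write $h\in c$ when cell $c$ contains an entry of user $h$.

*Phase 1: Fit.* Draw $N_0$ entries independently and uniformly from $S$, and pull each once. Let $F$ minimise the squared error over the net of Lemma 1(b) with radius $N_0^{-1/2}$. Write $D=X-F$.

The *energy* of a list of $q$ entries is $\sum_eD_e^2$, counted with multiplicity. A *test at level $\Theta$* makes two successive passes over the list. Each pass estimates every listed $D_e$ from $\lceil96\iota\sqrt q/\Theta\rceil$ pulls. The test raises an alarm if the inner product of the two estimated vectors exceeds $\Theta/4$.

*Phase 2: Screen the cells.* Pad each cell to size $g$ with blanks. Draw $B$ of its positions independently and uniformly, discard the blanks, and test the resulting list at level $\iota\varepsilon^2$. Let $W_1$ be the union of the cells that raise no alarm.

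*Phase 3: Cover the remaining errors.* This phase has rounds $j=1,\dots,J$. A *sweep* draws $N$ entries independently and uniformly from $S$ and estimates each $D_e$ from $\lceil32J^2\iota/\varepsilon^2\rceil$ pulls. A draw is *caught* if it lies in $W_j$ and its estimate exceeds $(\theta_j+\theta_{j+1})/2$ in absolute value. Round $j$ proceeds as follows.

1. Make a sweep. The first $n$ caught draws, or all of them if there are fewer, are the *pivots*. Let $c_i$ be the cell of pivot $i$.
2. For each user $h$, list its entry in $c_i$ for every $i$ with $h\in c_i$. *Mark* $h$ if this list is longer than $64Jb$. Otherwise test the list at level $\varepsilon^2/16$, and mark $h$ if there is an alarm.
3. A *guess* assigns a vector $v_i\in\Gamma$ to each pivot, and defines
$$\Sigma_h=\lambda I+\sum_{i:\,h\in c_i}v_iv_i^\top.$$
The entry of user $h$ in a cell $c$ is *exposed* if some $y\in\Gamma$ satisfies
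$$y^\top\Sigma_h^{-1}y>1\qquad\text{and}\qquad\sum_{h'\in c}\min\{1,\,y^\top\Sigma_{h'}^{-1}y\}\le\beta.\tag{1}$$
The *container* of the guess consists of all exposed entries and all entries of marked users.
4. Make a fresh sweep and choose the container holding the most caught draws. Remove it from $W_j$ to obtain $W_{j+1}$.

Return $F$ and $W=W_{J+1}$.

## 4 Regret Analysis of Pref-Sieve

We state the results here with their main ideas. Full proofs are in the supplementary materials.

> **Theorem 1 (Entrywise completion on any pattern).** Let $X\in[0,1]^{H\times K}$ have rank at most $M$. Let $S$ be any set of entries and let $\varepsilon,\alpha,\delta\in(0,1]$. Complete pulls only entries of $S$. With probability at least $1-\delta$, it ends within
> $$C\,\frac{M^3\iota^{11}}{\varepsilon^2}\Big(1+\frac K{\alpha H}\Big)$$
> episodes, and all but $\alpha H$ users satisfy $|\hat X(h,a)-X(h,a)|\le\varepsilon$ for every $a\in S_h$.

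*Proof Concept.* Factor the error as $D(h,a)=\langle x_h,y_a\rangle$ and take a random large entry. Suppose that $y_a$ is a small combination of the pivot vectors seen by user $h$. Then that user's list has large energy, so the user is marked.

Otherwise $y_a$ is new to user $h$. By exchangeability, it is usually familiar to almost all other users of its cell. This is condition (1), and few entries can satisfy it.

The pivot vectors are unknown, but they take only $\tilde O(M^3K/k)$ bits to describe. The factor $1/k$ cancels the cost of finding one error among a user's $k$ entries.

> **Theorem 2 (Regret of Pref-Sieve).** Under Assumptions 1 and 2, with probability at least $1-\delta$,
> $$\mathrm{Reg}\le C\sqrt{M^3(H+K)T}\,\log^7(2KT/\delta).$$

*Proof Concept.* A user whose estimates first fail at accuracy $\varepsilon$ loses only $O(\varepsilon)$ per episode afterwards. Allowing a fraction $\alpha$ of such users costs $\alpha\varepsilon T$, while sampling costs $Q(H+K)/(\alpha\varepsilon)$. The choice $\alpha=\zeta/\varepsilon$ balances these terms at every stage.

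> **Corollary 1 (Random arrivals).** Suppose instead that, in each of $T$ rounds, one user is drawn independently from an unknown distribution. Then regret $\tilde O(\sqrt{M^3(H+K)T})$ is attainable with probability at least $1-\delta$.

> **Theorem 3 (Lower bound).** Let $2\le M\le\min\{H,K\}$. Every learner has expected regret $\Omega\big(\min\{T,\sqrt{M(H+K)T}\}\big)$ on some instance.

*Discussion.* Theorem 3 follows from standard constructions and is included for comparison. For fixed $M\ge2$, the two bounds determine the minimax regret up to logarithms. When $H\ge K$, the average regret per user is $\tilde O(\sqrt{M^3L})$, even if each user has far fewer episodes than there are actions.

> **Theorem 4 (Constraint violation).** (a) On the event of Theorem 2, $\mathrm{Viol}_\gamma=\tilde O(\sqrt{M^3(H+K)T}/\gamma)$ for every $\pi_0$ and $\gamma$.
>
> (b) Let $K\ge16$ and $0<\gamma\le1/2$, with standard Gaussian noise and no drift. Suppose a learner has expected regret at most $\mathcal R<\gamma T/8$ on every instance of rank at most two. Then on some rank-one instance, with a single action as baseline,
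> $$\mathbb E\,\mathrm{Viol}_\gamma\ge2^{-10}\min\Big\{\frac{HK}{\gamma^2},\ \frac{KT}{\gamma\mathcal R}\Big\}.$$

*Implication.* With known preferences, Das et al. state a violation bound that is polylogarithmic in $T$. With hidden preferences, an action that is bad for most users may be best for a small group. Any learner with regret $\tilde O(\sqrt{KT})$ must keep looking for such groups, and so makes $\tilde\Omega(\min\{HK/\gamma^2,\sqrt{KT}/\gamma\})$ violations.

## 5 Discussions, Limitations, and Future Works

Low rank alone suffices for regret of order $\sqrt{(H+K)T}$. The main limitation is computational, since both the fit and the choice of container use exhaustive search. We do not know whether the same rate is attainable in polynomial time.

A factor $M$ separates the upper and lower bounds. The constants and logarithmic factors are large, and we report no experiments. Drift in the preferences themselves and adversarial user arrivals are not covered.

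# Supplementary Materials

## A Notations and Good Event

We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and use two standard tail bounds.

**(T1)** Let $V$ be a sum of adapted variables in $[0,1]$. If their conditional means sum to at most $\mu$, then $\Pr(V>2\mu+t)\le e^{-t}$. If they sum to at least $\mu$, then $\Pr(V<\mu/2-t)\le e^{-t}$.

**(T2)** Pull each entry of a list $p$ times, and let $\xi$ be the vector of errors of the averages. For any vector $v$ fixed before these pulls, $\Pr\big(|\langle v,\xi\rangle|>\|v\|_2\sqrt{2\iota/p}\big)\le2e^{-\iota}$.

We take $t=\iota$ unless stated otherwise, and assume without loss of generality that $M\le K$.

The analysis of Complete excludes a number of events that is polynomial in $H,K,1/\alpha,1/\varepsilon,\iota$. Each has probability $O(e^{-\iota})$. For large $C_0$, none occurs with probability at least $1-\delta$. We call this the *good event*.

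For large $C_0$ we also have
$$|\Gamma|\le e^{\rho\iota},\qquad\log(1+\rho g/\lambda)\le\iota,\qquad HK<2^\iota,$$
and the net of Phase 1 has at most $e^{M(u+K)\iota}$ elements.

## B Proof of the Regret Upper Bound of Pref-Sieve

### B.1 Part I: One Call of Sieve

**Proposition 1.** On the good event, Sieve has three properties.

1. $|S\setminus W|\le|S|/2$.
2. At most $\omega$ entries $e\in W$ have $|D_e|>\varepsilon$.
3. It lasts $O\big(M^3\iota^7(1+K/\omega)/\varepsilon^2\big)$ episodes.

*Proof.* The input conditions give $K>16\iota$, $|S|>16\iota$ and $g\le u$. Hence
$$|S_h|\le\frac{2|S|}u,\qquad g\le\frac{|S|}{8\iota},\qquad ng\le2bu,\qquad g\cdot\#\{\text{cells}\}\le|S|+K(g-1)\le2|S|.\tag{2}$$
Lemma 2 and the choice of $N_0$ give
$$\sum_{e\in S}D_e^2\le\frac{\iota\varepsilon^2|S|}{128B}.\tag{3}$$
From now on we condition on Phase 1, so $D$ is fixed. Put $\psi_e=\min\{1,D_e^2/\varepsilon^2\}$ and $\psi(c)=\sum_{e\in c}\psi_e$.

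**Step 1: Screening removes little.** Let $E_c$ be the energy of the list drawn from cell $c$. By Lemma 3, an alarm implies $E_c>\iota\varepsilon^2/8$.

The events $\{E_c>\iota\varepsilon^2/8\}$ are independent across cells. By Markov's inequality and (3), their probabilities sum to at most
$$\frac8{\iota\varepsilon^2}\cdot\frac Bg\sum_{e\in S}D_e^2\le\frac{|S|}{16g}.$$
So (T1) and (2) give
$$|S\setminus W_1|\le g\Big(\frac{|S|}{8g}+\iota\Big)\le\frac{|S|}4.\tag{4}$$

If $c$ raises no alarm, then $E_c<\iota\varepsilon^2$, so the sampled values $\psi_e$ sum to less than $\iota$. This sum has mean $B\psi(c)/g$. By (T1),
$$\psi(c)\le4\iota g/B\qquad\text{for every cell }c\subseteq W_1.\tag{5}$$

**Step 2: Every container is small.** Fix a round. The users' lists have total length at most $ng\le2bu$. Thus at most $u/(32J)$ users are marked for having a long list.

A user who raises an alarm has energy above $\varepsilon^2/128$, so the values $\psi_e$ on its list sum to more than $1/128$. Every pivot cell satisfies (5). The number of these users is therefore at most
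$$128\,n\cdot\frac{4\iota g}B\le\frac{1024\,\iota bu}B=\frac u{32J}.$$
By (2), the marked users together have at most $|S|/(8J)$ entries.

For any guess, Lemma 4 shows that each cell has at most $5\beta\rho\iota=160\rho^2\iota g/b$ exposed entries. By (2), there are at most $320\rho^2\iota|S|/b\le|S|/(8J)$ exposed entries in total.

Every container thus has at most $|S|/(4J)$ entries. Summing over the $J$ rounds and adding (4) proves property 1.

**Step 3: Some container holds many errors.** Define
$$Z_j=\{e\in W_j:|D_e|>\theta_j\},\qquad Z_j^+=\{e\in W_j:|D_e|>\theta_{j+1}\}.$$
Then $Z_{j+1}\subseteq Z_j^+\subseteq Z_j$. By (T2), every estimate in a sweep has error at most $\varepsilon/(4J)$. So every draw in $Z_j^+$ is caught, and every caught draw lies in $Z_j$.

Condition on the past before round $j$. In this step and the next, assume that
$$|Z_j|>\omega\qquad\text{and}\qquad|Z_j^+|>\tfrac34|Z_j|.\tag{6}$$
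The expected number of draws of a sweep that fall in $Z_j$ is then
$$\mu:=N|Z_j|/|S|\ge24n\rho\iota.$$

By Lemma 1(a), write $D(h,a)=\langle x_h,y_a\rangle$ with $x_h,y_a\in[-1,1]^\rho$. Round $y_a$ towards zero to obtain $\tilde y_a\in\Gamma$. Then
$$|\langle x_h,y_a-\tilde y_a\rangle|\le\frac\varepsilon{16\sqrt n}.\tag{7}$$
For $e=(h,a)\in Z_j$, let $c(e)$ be its cell. Put $v(e)=\tilde y_a$ if $e\in Z_j^+$, and $v(e)=0$ otherwise.

For the analysis, extend the draws of the first sweep to an infinite independent sequence. Let $e_1,\dots,e_n$ be the first $n$ draws in $Z_j$. They are independent and uniform on $Z_j$. By (T1), they all occur within the actual sweep.

Each $e_i\in Z_j^+$ is caught, and at most $i-1$ caught draws precede it. It is therefore a pivot. Consider the guess that gives these pivots their vectors $v(e_i)$ and gives all other pivots the zero vector. Its matrices are
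$$\Sigma_h=\lambda I+\sum_{i\le n:\,h\in c(e_i)}v(e_i)v(e_i)^\top.$$
Let $C^\star$ be its container.

Call $e\in Z_j$ *typical* if
$$\sum_{h\in c(e)}\min\{1,\,v(e)^\top\Sigma_h^{-1}v(e)\}\le\beta.$$
For each user $h$, apply Lemma 5 to the vectors $\mathbf 1\{h\in c(e_i)\}v(e_i)$. For an independent uniform $e\in Z_j$, the displayed sum then has expectation at most $2\rho u/n\le\beta/16$.

By Markov's inequality, the expected fraction of atypical entries in $Z_j$ is at most $1/16$. Let $\mathcal E_j$ be the event that this fraction is at most $1/4$. A second use of Markov's inequality gives $\Pr(\mathcal E_j)\ge3/4$.

We claim that every typical $e=(h,a)\in Z_j^+$ lies in $C^\star$. If $\tilde y_a^\top\Sigma_h^{-1}\tilde y_a>1$, then $\tilde y_a$ satisfies (1), so $e$ is exposed. Otherwise, let $E_h$ be the energy of the list of user $h$. Cauchy–Schwarz and (7) give
$$\frac\varepsilon2<|D_e|\le\|x_h\|_{\Sigma_h}+\frac\varepsilon{16}\le\sqrt{\lambda\rho}+\Big(\sqrt{E_h}+\frac\varepsilon{16}\Big)+\frac\varepsilon{16}=\sqrt{E_h}+\frac\varepsilon4.$$
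Hence $E_h>\varepsilon^2/16$. User $h$ is then marked, either because its list is long or by Lemma 3. This proves the claim.

Together with (6), the claim shows that on $\mathcal E_j$,
$$|C^\star\cap Z_j^+|\ge|Z_j|/2.\tag{8}$$

**Step 4: The selected container holds many errors.** There are at most $e^{n\rho\iota}$ containers, and all are fixed before the second sweep. By (8) and (T1), $C^\star$ holds at least $\mu/4-\iota$ caught draws.

Apply (T1) to every container with $t=n\rho\iota+\iota$, and take a union bound. A container that covers a fraction $f$ of $Z_j$ holds at most $2\mu f+n\rho\iota+\iota$ caught draws. The selected container therefore satisfies
$$2\mu f\ge\mu/4-n\rho\iota-2\iota\ge\mu/8.$$
Thus $|Z_{j+1}|\le\frac{15}{16}|Z_j|$ on $\mathcal E_j$.

**Step 5: Iteration.** Call round $j$ *successful* if (6) fails or $\mathcal E_j$ holds. Given the past, this has probability at least $3/4$. In a successful round, either $|Z_j|\le\omega$ or $|Z_{j+1}|\le\frac{15}{16}|Z_j|$.

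By (T1), at least $3J/8-\iota=17\iota$ rounds succeed. The sets $Z_j$ decrease, and $(15/16)^{16\iota}HK<1$. Hence $|Z_{J+1}|\le\omega$. Since $\theta_{J+1}=\varepsilon$, this is property 2.

**Step 6: Duration.** By (2) and (T1), a user receives at most $4q/u+\iota$ of any $q$ uniform draws from $S$. In Phase 2, it receives at most $4BK/u+\iota$ draws.

We have $b=O(M^2\iota^2)$, $B=O(M^2\iota^4)$ and $n|S|\le2buK$. The total loads per user are therefore as follows.

| Task | Pulls per user |
|---|---|
| Fit | $O\big(MB(1+K/u)/\varepsilon^2\big)$ |
| Cell tests | $O\big(B^{3/2}(1+K/u)/\varepsilon^2\big)$ |
| User tests | $O\big(J\iota(Jb)^{3/2}/\varepsilon^2\big)$ |
| Sweeps | $O\big(J^3\iota(\iota+\rho\iota bK/\omega)/\varepsilon^2\big)$ |

Since $u\ge\omega$, each is within the bound of property 3. ∎

### B.2 Part II: Proof of Theorem 1

Suppose that every user has at most $k$ open entries when the value $k$ is reached. This holds for $k=K$.

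The input conditions of Sieve then hold. By Proposition 1, each repetition at least halves the number of open entries belonging to users with more than $k/2$ of them. After $\iota$ repetitions no such user remains, so the induction continues.

At the end, each user has at most $32\iota$ open entries. By (T2), these are estimated to accuracy $\varepsilon$ in $O(\iota^2/\varepsilon^2)$ episodes.

There are at most $\iota^2$ repetitions in all. Each gives an inaccurate estimate to at most $\omega$ users, so at most $\iota^2\omega=\alpha H$ users are affected. Multiplying the duration in Proposition 1 by $\iota^2$ and substituting $\omega=\alpha H/\iota^2$ gives the stated number of episodes. ∎

### B.3 Part III: Proof of Theorem 2

**Step 1: The drift cancels.** A pull of $(h,a)$ in stage $i$ returns
$$X(h,a)+\tfrac25s(\chi+\eta_{h,\ell}),$$
where
$$X(h,a)=\tfrac12+\tfrac15\big(R(h,a)-R(h,a_h^0)\big),\qquad\chi=\tfrac12\big(R(h,a)+R(h,a_h^0)\big)+\nu_{h,\ell}.$$
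The matrix $X$ has entries in $[0,1]$ and rank at most $M+1$. The number $\chi\in[-2,2]$ is fixed before $s$ is drawn. The noise is therefore conditionally sub-Gaussian with variance proxy $\frac4{25}(4+1)<1$, and Theorem 1 applies.

There are $I\le\log_2T$ stages, and $\varepsilon_i$ and $\alpha_i:=\zeta/\varepsilon_i$ both lie in $[T^{-1/2},1]$. If the horizon interrupts a stage, we continue it fictitiously for the analysis.

For large $C_1$, the following holds for all stages with probability at least $1-\delta$. Stage $i$ is inaccurate for at most $\alpha_iH$ users, and its total number of decisions is at most
$$\frac{Q(H+K)}{\alpha_i\varepsilon_i^2}=\frac{\zeta T}{\varepsilon_i}.$$

**Step 2: Elimination.** Suppose that the estimates of user $h$ were accurate in all stages before $i$. Then $S_h^i$ contains an optimal action, and all its actions have gap at most $8\varepsilon_i$.

This is clear for $i=1$. If stage $i$ is also accurate, the optimal action survives it, and every survivor has gap at most $4\varepsilon_i=8\varepsilon_{i+1}$. The claim follows by induction.

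**Step 3: Regret decomposition.** We split the decisions into three kinds.

- In stage $i$, users with no earlier inaccuracy incur regret at most $8\varepsilon_i\cdot\zeta T/\varepsilon_i=8\zeta T$.
- Users whose first inaccuracy occurs in stage $i$ continue to play inside $S^i$. Their later regret is at most $\alpha_iH\cdot L\cdot8\varepsilon_i=8\zeta T$.
- After the last stage, all other users have gaps at most $8\varepsilon_{I+1}<8\zeta$.

Hence $\mathrm{Reg}\le8(2I+1)\zeta T$, which proves the theorem. ∎

### B.4 Proof of Corollary 1

We may assume $H\le T$, since the bound is otherwise trivial. Here we take $\iota=\lceil C_0\log(2T/\delta)\rceil$. Let $q_h$ be the arrival probabilities.

Play arbitrarily for $T_0=\lceil\sqrt{HT}\rceil$ rounds, and let $\hat q_h$ be the observed frequencies. By (T1), a user seen fewer than $2\iota$ times has $q_h\le6\iota/T_0$. These users account for $O(\iota\sqrt{HT})$ later rounds, in which we play arbitrarily. Every other user satisfies $\hat q_h/4\le q_h\le3\hat q_h$.

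Divide the latter users into at most $\iota$ groups according to the dyadic interval $[w,2w)$ that contains $\hat q_h$. For the group with parameter $w$, cut time into blocks of length $\lceil4\iota/w\rceil$. Outside events of total probability $O(HTe^{-\iota})$, each member arrives at least once in every complete block and $O(\iota)$ times in every block.

Run one copy of Pref-Sieve per group, with confidence $\delta/(2\iota)$, treating blocks as episodes. On a user's further arrivals in a block, repeat its action and discard the reward. For the analysis, missing rewards may be replaced by fictitious ones drawn from the model. This changes no decision on the event just described.

A group has at most $\min\{H,1/w\}$ users and at most $\lceil Tw\rceil$ episodes, so its copy makes at most $2T$ decisions. Each decision is repeated $O(\iota)$ times. Summing Theorem 2 over the groups proves the corollary. ∎

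## C Lower Bounds and Constraint Violation

**Proof of Theorem 3.** We use the following fact from the proof of Theorem 5.1 of Auer et al. (2002). For $k\ge2$ arms and $t$ rounds, there is a prior on Bernoulli bandits under which every learner has expected regret $\Omega(\min\{t,\sqrt{kt}\})$. Independent problems carry no information about each other, so their lower bounds add.

First, give each user an independent $M$-armed problem, and make all further actions copies of the first. The rank is at most $M$, and the regret is $\Omega(\min\{T,\sqrt{MHT}\})$.

Second, divide the users into $M$ groups of size at least $H/(2M)$. Let each group share one independent $K$-armed problem. The rank is again at most $M$, and the regret is $\Omega(\min\{T,\sqrt{MKT}\})$. The larger of the two bounds proves the theorem. ∎

**Proof of Theorem 4.** Each violation has regret at least $\gamma$, which proves (a).

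For (b), let the baseline action have mean $1/2$ and every other action have mean $1/2-\gamma$. Let $V\le T$ be the expected number of violations on this instance. Put
$$s=\lfloor8\mathcal R/(\gamma L)\rfloor+1\le H,$$
and suppose for contradiction that $V\le HK/(64\gamma^2s)$.

There are at least $H/(2s)$ disjoint groups of $s$ users, and at least $K/2$ actions other than the baseline. So for some group and some such action, the number $P$ of plays of that action in that group satisfies $\mathbb EP\le4Vs/(HK)$. Markov's inequality gives $\Pr(P>sL/2)\le8/K\le1/2$.

Raise the mean of that action to $1/2+\gamma$ for that group. The new matrix has rank at most two. The relative entropy between the two laws of the interaction is $2\gamma^2\,\mathbb EP\le1/8$.

By Pinsker's inequality, $P\le sL/2$ has probability at least $1/4$ on the new instance. The expected regret there is at least $\gamma sL/8>\mathcal R$, a contradiction.

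Thus $V>HK/(64\gamma^2s)$. The claim follows from $s\le2\max\{1,8\mathcal R/(\gamma L)\}$. ∎

## D Useful Technical Results

**Lemma 1 (Bounded factors and nets).**

(a) A matrix with entries in $[-1,1]$ and rank at most $\rho$ can be written as $(\langle x_h,y_a\rangle)_{h,a}$ with $x_h,y_a\in[-1,1]^\rho$.

(b) The class of matrices in $[0,1]^{u\times K}$ of rank at most $M$ contains an entrywise net of radius $\xi$ with at most $\lceil4M/\xi\rceil^{M(u+K)}$ elements.

*Proof.* Choose rows that form a basis of the row space of maximal volume. By Cramer's rule, each row is a combination of them with coefficients in $[-1,1]$. Let $x_h$ list these coefficients, and let $y_a$ list the entries of the basis rows in column $a$. Padding with zeros proves (a).

For (b), divide the cube of factors $[-1,1]^{M(u+K)}$ into boxes of side at most $\xi/(2M)$. Two matrices whose factors share a box differ by at most $\xi$ in every entry. Keep one member of the class from each box that contains one. ∎

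**Lemma 2 (Least squares).** Outside an event of probability $2e^{-\iota}$, Phase 1 gives
$$\frac1{|S|}\sum_{e\in S}D_e^2\le\frac{18M(u+K)\iota}{N_0}.$$

*Proof.* For a matrix $F'$ in the net, put $G=F'-X$ and $\overline{G^2}=|S|^{-1}\sum_{e\in S}G_e^2$. Its squared error minus that of $X$ is
$$\Lambda(F')=\sum_t\big(G_{e_t}^2-2G_{e_t}\eta_t\big),$$
where $e_t$ are the draws and $\eta_t$ their noises.

Given the draws, $\mathbb Ee^{-\Lambda/4}\le\exp(-\sum_tG_{e_t}^2/8)$. Since $e^{-z/8}\le1-z/9$ on $[0,1]$, averaging over the draws gives $\mathbb Ee^{-\Lambda/4}\le\exp(-N_0\overline{G^2}/9)$. Markov's inequality and a union bound show that, with probability at least $1-e^{-\iota}$, every $F'$ satisfies
$$N_0\overline{G^2}/9\le\Lambda(F')/4+M(u+K)\iota+\iota.$$

Let $F_0$ be a net point within $N_0^{-1/2}$ of $X$. Then $\mathbb Ee^{\Lambda(F_0)}\le e^3$. With probability at least $1-e^{-\iota}$, we therefore have $\Lambda(F)\le\Lambda(F_0)\le3+\iota$. Substituting $F'=F$ proves the lemma. ∎

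**Lemma 3 (Energy test).** Consider a list of $q$ entries with energy $E$. Outside an event of probability $2(q+2)e^{-\iota}$, a test at level $\Theta$ raises an alarm if $E\ge\Theta$ and raises none if $E\le\Theta/8$.

*Proof.* An empty list raises no alarm, so let $q\ge1$. Let $d$ be the vector of listed values $D_e$, and let $d+\xi$ and $d+\xi'$ be the two estimates. Put $\tau=\sqrt{2\iota/p}$, where $p$ is the number of pulls per entry in a pass.

By (T2),
$$|\langle d,\xi\rangle|\le\tau\sqrt E,\qquad\|\xi\|_2\le\tau\sqrt q,\qquad|\langle d+\xi,\xi'\rangle|\le\tau\|d+\xi\|_2.$$
Hence
$$|\langle d+\xi,d+\xi'\rangle-E|\le2\tau\sqrt E+\tau^2\sqrt q\le\frac E2+3\tau^2\sqrt q\le\frac E2+\frac\Theta{16}.$$
Both conclusions follow. ∎

**Lemma 4 (Few entries are exposed).** Consider at most $g$ matrices of size $\rho\times\rho$ with $0\preceq A_i\preceq I/\lambda$. Call $i$ exposed if some $y\in[-1,1]^\rho$ satisfies
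$$y^\top A_iy>1\qquad\text{and}\qquad\sum_{i'}\min\{1,y^\top A_{i'}y\}\le\beta.$$
Then at most $5\beta\rho\log(1+\rho g/\lambda)$ indices are exposed.

*Proof.* If $\beta<1$, none is exposed. Otherwise take $\lfloor\beta\rfloor+1\le2\beta$ empty buckets. Associate with each bucket the matrix $V=I/\rho+\sum A_{i'}$, where the sum runs over its members.

Insert the exposed indices one at a time. Let $y$ be a witness for the current index $i$. In some bucket, the values $\min\{1,y^\top A_{i'}y\}$ sum to less than one. None of them is truncated, so $y^\top Vy<2$.

Put $i$ in that bucket. Since $y^\top A_iy>1$, the matrix $V^{-1/2}A_iV^{-1/2}$ has an eigenvalue above $1/2$. The insertion therefore multiplies $\det V$ by at least $3/2$.

Each determinant starts at $\rho^{-\rho}$ and never exceeds $(1/\rho+g/\lambda)^\rho$. So a bucket receives at most $2.5\,\rho\log(1+\rho g/\lambda)$ indices. ∎

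**Lemma 5 (Leverage of a fresh sample).** Let $v_1,\dots,v_{n+1}\in\mathbb R^\rho$ be independent and identically distributed, and let $\Sigma=\lambda I+\sum_{i\le n}v_iv_i^\top$ with $\lambda>0$. Then
$$\mathbb E\min\{1,\,v_{n+1}^\top\Sigma^{-1}v_{n+1}\}\le\frac{2\rho}{n+1}.$$

*Proof.* Put $z=v_{n+1}^\top\Sigma^{-1}v_{n+1}$ and $\Sigma'=\Sigma+v_{n+1}v_{n+1}^\top$. The Sherman–Morrison formula gives
$$\min\{1,z\}\le\frac{2z}{1+z}=2\,v_{n+1}^\top(\Sigma')^{-1}v_{n+1}.$$
The $n+1$ variables $v_i^\top(\Sigma')^{-1}v_i$ have the same distribution. Their sum is $\mathrm{tr}\big(I-\lambda(\Sigma')^{-1}\big)\le\rho$, so each has mean at most $\rho/(n+1)$. ∎
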